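\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[prop]{\bf Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\DeclareMathOperator{\Aff}{Aff}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Deviation inequalities for infinite memory processes\\
beyond the contraction condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Doukhan and Fan obtained deviation inequalities for separately Lipschitz
functions of an infinite memory process whose Lipschitz coefficients have sum
less than one. We show that the martingale estimate behind these inequalities
can be kept when this sum is arbitrarily large. It is enough that the process
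contract at large distances, and that its transition laws overlap and be
Lipschitz for the Hellinger distance, with coefficients $o(i^{-3/2})$ at lag
$i$. The state space may be unbounded, and the noise may depend on the state
and have only a first moment. The order $i^{-3/2}$ is exact: for a binary chain
with coefficients $O(i^{-3/2})$, the partial sums have variance of order $n^2$.
Bernstein, Fuk--Nagaev, McDiarmid and moment inequalities follow. We apply them
to a non-convex Langevin algorithm with memory.
\end{abstract}

\section{Introduction}

Non-asymptotic guarantees for estimation and prediction from a time series rest
on deviation bounds for functions of the whole sample. For the infinite memory
models of \cite{DW}, such bounds are known when the influences of all past
values add up to less than one. This is a severe restriction. For the mean
field model
\begin{equation}\label{intro}
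X_k=r\Big(\sum_{i\ge1}\alpha_iX_{k-i}\Big)+\xi_k
\end{equation}
it reads $\mathrm{Lip}(r)\sum_i|\alpha_i|<1$. It thus excludes a steep
transition between two regimes, even when $r$ is bounded and the noise is
Gaussian.

The Markov case was treated under contraction in \cite{DF15,DDF}, and Doukhan
and Fan \cite{DF} extended the method to infinite memory. Their main result
\cite[Proposition 3.1]{DF} says that the conditional expectations of a
separately Lipschitz function are again separately Lipschitz, with bounded
constants. Alquier and Doukhan \cite{AD} recently gave a weighted McDiarmid
inequality on bounded spaces, also under contraction. For Markov chains with
non-degenerate noise, contraction at large distances is known to suffice,
because one can change the metric \cite{EM}. On countable alphabets, Chazottes,
Gallo and Takahashi \cite{CGT} replace contraction by summability of the
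variations of the kernel. For a logistic autoregression this amounts to
$\sum_ii|\alpha_i|<\infty$. See also \cite{CGT26} for an approach by coupling
from the past, and \cite{GT} for a Hoeffding type bound for some kernels with
square summable variations. Variations are suprema over all pasts, and in
\eqref{intro} they do not in general tend to zero.

We prove the conclusion of \cite[Proposition 3.1]{DF}, with arbitrary weights,
for infinite memory processes that contract only at large distances
(Proposition \ref{main}). In \eqref{intro} with Gaussian or integrable Student
noise and $\alpha_i=o(i^{-3/2})$, one may add to a contractive $r$ \emph{any}
bounded Lipschitz function. On a finite alphabet, the result covers every
logistic autoregression with $\alpha_i=o(i^{-3/2})$, although the variations
then need not be square summable. Proposition \ref{sharp} shows that our decay
condition is optimal up to a numerical constant.

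Several ingredients are borrowed. The passage from Lipschitz conditional
expectations to deviation bounds is that of \cite{DGW,DF15,DF}. Couplings on
blocks of growing length, controlled by Hellinger integrals, are due to
Johansson, \"Oberg and Pollicott \cite{JOP}, who used them to prove uniqueness
for variations $o(k^{-1/2})$; the accompanying renewal argument goes back to
\cite{BFG}. Combining a contracted quantity with total variation is familiar
from \cite{HM,EM}. Our treatment of weights is in the spirit of the finite size
criteria of \cite{DS}, and the counterexample was suggested by long-range
percolation \cite{NS}. The new step is a bootstrap. Two trajectories can be
made to agree for $N$ steps at a cost of order $N$. After that, what remains of
their discrepancy has a Hellinger effect of order $o(1/N)$ per unit of
distance. These two estimates close an induction.

Section \ref{s:model} describes the model and gives examples, and Section
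\ref{s:lip} contains the main result. Deviation and moment inequalities are
derived in Sections \ref{s:dev} and \ref{s:mom}, and Section \ref{s:app} gives
an application. Most proofs are in the Appendix.

\section{Iterated random functions contracting at large distances}
\label{s:model}

\subsection{The model}

Let $(\X,d)$ and $(\mathcal Y,d_{\mathcal Y})$ be complete separable metric
spaces, and let $(\varepsilon_k)_{k\ge1}$ be independent $\mathcal Y$-valued
variables. Given a deterministic initial past $(X_i)_{i\le0}$ and measurable
maps $F_k$, put
\[
X_k=F_k\big((X_{k-i})_{i\ge1};\varepsilon_k\big),\qquad k\ge1 .
\]
Elements of $\X^s$, $s\ge0$, are called words, and $xz$ denotes concatenation.
For $x\in\X^s$, let $P(x)$ be the law of
$F_{s+1}((x_s,\dots,x_1,X_0,\dots);\varepsilon_{s+1})$. We assume that each
$P(x)$ has a finite first moment. For $x,y\in\X^s$ and a nonnegative sequence
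$w=(w_i)_{i\ge1}$, set
\[
D_w(x,y)=\sum_{i=1}^sw_i\,d(x_{s+1-i},y_{s+1-i}),\qquad
D(x,y)=\sum_{i=1}^sd(x_i,y_i).
\]
We write $W$ for the Wasserstein distance of order one,
$\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ for total variation, and
$\Aff(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the Hellinger affinity.

The following conditions are required for all words $x,y$ of equal length. All
the coefficients are nonnegative.
\begin{itemize}
\item[(L)] $W(P(x),P(y))\le D_a(x,y)$, where $\sum_ia_i<\infty$.
\item[(C)] $W(P(x),P(y))\le D_\rho(x,y)+B$, where
$\bar\rho:=\sum_i\rho_i<1$ and $0\le B<\infty$.
\item[(H)] If $B>0$, there are a sequence $\beta$ and a nonincreasing function
$\Phi:[0,\infty)\to(0,1]$ with $\Phi(u)\ge1-u^2$ such that
\begin{gather}
\Aff(P(x),P(y))\ge\Phi\big(D_\beta(x,y)\big),\label{aff}\\
\limsup_{i\to\infty}\,i^{3/2}\beta_i<\frac{1-\bar\rho}{100\,B}.\label{decay}
\end{gather}
\end{itemize}

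\begin{rem}
\begin{enumerate}
\item The hypothesis of \cite{DF} implies (L) with $\sum_ia_i<1$. Then (C)
holds with $\rho=a$ and $B=0$, and (H) is void. So all models satisfying that
hypothesis are included.
\item Condition \eqref{decay} holds for every $B$ and $\bar\rho$ as soon as
$\beta_i=o(i^{-3/2})$. There is no restriction on the size of $\sum_ia_i$ or
$\sum_i\beta_i$.
\end{enumerate}
\end{rem}

\subsection{Examples}\label{s:ex}

In these examples the initial past is bounded. Call a function $r$ of the past
\emph{admissible} if
\[
|r(x)-r(y)|\le\min\{D_a(x,y),\,D_\rho(x,y)+B\}
\]
for some $a_i=o(i^{-3/2})$, $\bar\rho<1$ and $B<\infty$. For instance, let
$r_0$ be Lipschitz with $|r_0(u)-r_0(v)|\le\lambda|u-v|+B$. Then
$r_0(\sum_i\alpha_iX_{k-i})$ is admissible if $\alpha_i=o(i^{-3/2})$ and
$\lambda\sum_i|\alpha_i|<1$. For bounded $r_0$ one takes $\lambda=0$. Each of
the following models satisfies (L), (C) and (H).

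\begin{enumerate}
\item \emph{Nonlinear autoregressions.} Let $X_k=r(X_{k-1},\dots)+\xi_k$ in
$\R^m$, with $r$ admissible. Suppose that the $\xi_k$ are i.i.d.\ and
integrable, with a positive density $q$ such that $\sqrt q\in H^1(\R^m)$. Put
$I=\|\nabla\sqrt q\|_2$. The affinity between $q$ and its translate by $h$ is
\[
A(h)=1-\tfrac12\big\|\sqrt q-\sqrt{q(\cdot-h)}\big\|_2^2\ge1-\tfrac12I^2|h|^2 .
\]
It is continuous and positive, so we may take $\beta_i=Ia_i$ and
$\Phi(u)=\min_{I|h|\le u}A(h)$.

\item \emph{Poisson autoregressions.} Let $P(x)$ be the Poisson law of mean
$r(x)$, where $r\ge r_*>0$ is admissible and possibly unbounded. Then
$W(P(x),P(y))=|r(x)-r(y)|$, and the affinity is
$\exp\{-\frac12(\sqrt{r(x)}-\sqrt{r(y)})^2\}$. Take $\beta_i=a_i/\sqrt{8r_*}$
and $\Phi(u)=e^{-u^2}$.

\item \emph{ARCH type models.} Let $X_k=v(X_{k-1},\dots)\,\varepsilon_k$, where
$\varepsilon_k$ is standard normal, $v\ge v_*>0$, and $v\,\E|\varepsilon_1|$ is
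admissible. Centered normal laws with standard deviations $v,v'\ge v_*$ have
affinity
\[
\Big(1+\frac{(v-v')^2}{2vv'}\Big)^{-1/2}\ge\exp\Big(-\frac{(v-v')^2}{4v_*^2}\Big),
\]
and we conclude as before.

\item \emph{Finite alphabets.} Let $d$ be the discrete metric and suppose that
all transition probabilities are at least $p_*>0$. Suppose that changing the
symbol at lag $i$ changes $P(x)$ by at most $a_i=o(i^{-3/2})$ in total
variation. Then (L) holds, and (C) holds with $\rho=0$ and $B=1$. Moreover
$\Aff\ge\max\{p_*,\,1-\TV^2/(2p_*)\}$, which gives (H). This covers all
logistic autoregressions with coefficients $o(i^{-3/2})$.
\end{enumerate}

\section{Separately Lipschitz functions}\label{s:lip}

Let $c=(c_1,\dots,c_n)$ be nonnegative, and let $f:\X^n\to\R$ satisfy
\begin{equation}\label{lip}
|f(x)-f(y)|\le\sum_{l=1}^nc_l\,d(x_l,y_l).
\end{equation}
Put $g_n=f$ and $g_{k-1}(x)=\int g_k(xz)\,P(x)(dz)$. With
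$\F_k=\sigma(X_1,\dots,X_k)$, we have
$g_k(X_1,\dots,X_k)=\E[f(X_1,\dots,X_n)\,|\,\F_k]$. Hence
\[
S_n:=f(X_1,\dots,X_n)-\E f(X_1,\dots,X_n)=d_1+\dots+d_n ,
\]
where the $d_k=g_k(X_1,\dots,X_k)-g_{k-1}(X_1,\dots,X_{k-1})$ are martingale
differences. As in \cite{DF}, they will be compared with
\[
H_k=\int d(X_k,z)\,P(X_1,\dots,X_{k-1})(dz).
\]
Here is the main result.

\begin{prop}\label{main}
Assume {\rm(L)}, {\rm(C)} and {\rm(H)}. There is a nonnegative sequence
$(\gamma_j)_{j\ge0}$, depending only on $a,\rho,B,\beta,\Phi$, with
\[
\Gamma:=\sum_{j\ge0}\gamma_j<\infty ,
\]
such that the following holds for every $n$, every $f$ satisfying \eqref{lip}
and every $1\le k\le n$. Put $b_k=\sum_{j=0}^{n-k}\gamma_jc_{k+j}$.
\begin{enumerate}
\item The function $g_k$ is $b_k$-Lipschitz in $x_k$. For $l<k$, it is
Lipschitz in $x_l$ with constant $c_l+\sum_{j=k+1}^na_{j-l}b_j$.
\item $|d_k|\le b_kH_k$.
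\item If also $d(F_k(\cdot\,;e),F_k(\cdot\,;e'))\le d_{\mathcal Y}(e,e')$ for
all $e,e'$, then $|d_k|\le b_kG_k(\varepsilon_k)$, where
$G_k(e)=\E\,d_{\mathcal Y}(e,\varepsilon_k)$.
\end{enumerate}
\end{prop}

By Young's inequality,
\begin{equation}\label{young}
\|b\|_p\le\Gamma\|c\|_p\qquad(1\le p\le\infty).
\end{equation}

The next statement shows that \eqref{decay} cannot be weakened to
$\beta_i=O(i^{-3/2})$. More precisely, the best constant that can replace
$1/100$ there is at most $32$.

\begin{prop}\label{sharp}
Let $\X=\{0,1\}$, $X_0=1$ and $X_i=0$ for $i<0$. With $\varepsilon_k$ uniform
on $[0,1]$, let $X_k=1$ if and only if
\[
\varepsilon_k\le\min\bigg\{\frac{15}{16},\
\Big(11\sum_{i\ge1}i^{-3/2}X_{k-i}\Big)^2\bigg\}.
\]
Then {\rm(L)}, {\rm(C)} and \eqref{aff} hold with $a_i=22\,i^{-3/2}$, $\rho=0$,
$B=1$, $\beta_i=32\,i^{-3/2}$ and $\Phi(u)=\max\{1-u^2,1/4\}$. However,
\[
\inf_{n\ge1}n^{-2}\Var(X_1+\dots+X_n)>0 .
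\]
\end{prop}

\begin{rem}\label{comments}
\begin{enumerate}
\item If $B=0$, one can take $\sum_j\gamma_jz^j=(1-\sum_i\rho_iz^i)^{-1}$. For
$\rho=a$ and $c_l\equiv1$, the number $b_k$ is then the coefficient
$a_{n-k}(n-k)$ of \cite{DF}, and we recover \cite[Proposition 3.1]{DF} for a
deterministic past. If $B>0$, the sequence $\gamma$ is given by \eqref{gamma}.

\item In Proposition \ref{sharp} we have $H_k\le1$, so point 2 of Proposition
\ref{main} would give a variance of order at most $n$.

\item Neither (C) nor the positivity of $\Phi$ can simply be omitted. For (C),
consider a Gaussian random walk. For the positivity, take $X_0=0$ and
$X_k=r(X_{k-1})+\xi_k$, where $r(x)=\max\{-2,\min\{2,2x\}\}$ and $\xi_k$ has a
symmetric density supported in $[-1/2,1/2]$ whose square root is smooth. This
chain is eventually trapped near $2$ or near $-2$, with equal probabilities.

\item Stationary solutions are covered as well. Let $(X_k)_{k\in\mathbb Z}$ be
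stationary with a finite first moment. Suppose that its transition kernel
satisfies (L), (C) and (H) on a set of infinite pasts which carries the process
and is stable under appending a point. Proposition \ref{main} applies
conditionally on $(X_i)_{i\le0}$. By the telescoping argument of Lemma
\ref{tele}, replacing the initial past $x$ by $y$ changes $\E f$ by at most
\[
\sum_{j\ge1}b_j\sum_{i\ge j}a_i\,d(x_{j-i},y_{j-i}).
\]
Apply this to $f(X_{t+1},\dots,X_{t+n})$, with $x,y$ independent copies of the
past. The mean of the bound tends to $0$ as $t\to\infty$, because $\gamma$ is
summable and $\sum_{i\ge j}a_i\to0$. So the conditional mean converges to
$\E f$ in $L^1$. By Fatou's lemma, the bounds on Laplace transforms and moments
given below hold for the stationary process, with the same constants.
\end{enumerate}
\end{rem}

\section{Deviation inequalities for $S_n$}\label{s:dev}

In this section and the next, (L), (C), (H) and \eqref{lip} are in force, and
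$c\ne0$. The arguments of \cite[Sections 4 and 5]{DF} use the model only
through the martingale estimate. They therefore apply here, for $c_l\equiv1$,
with $\Gamma$ in place of each $a_{n-k}(n-k)$. We record the principal
consequences in weighted form. For $\sigma>0$, write
\[
V=\Gamma^2\sigma^2\|c\|_2^2 .
\]

\subsection{A Bernstein type bound}

\begin{prop}\label{bern}
Suppose that $\E[H_k^l\,|\,\F_{k-1}]\le\frac{l!}2\sigma^2M^{l-2}$ for all
$k\le n$ and all integers $l\ge2$. Put $M'=\Gamma M\|c\|_\infty$. Then, for
$|t|<1/M'$ and $x>0$,
\[
\E e^{tS_n}\le\exp\Big(\frac{t^2V}{2(1-|t|M')}\Big),\qquad
\PP(\pm S_n\ge x)\le\exp\Big(-\frac{x^2}{2(V+M'x)}\Big).
\]
\end{prop}

\subsection{A Fuk--Nagaev type bound}

\begin{prop}\label{fuk}
Suppose that $\E[H_k^2\,|\,\F_{k-1}]\le\sigma^2$ for all $k\le n$. Put
$\mathsf h(u)=(1+u)\ln(1+u)-u$. Then, for $x,y>0$,
\[
\PP(\pm S_n\ge x)\le\exp\Big(-\frac V{y^2}\,\mathsf h\Big(\frac{xy}V\Big)\Big)
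+\sum_{k=1}^n\PP(b_kH_k>y).
\]
\end{prop}

\begin{rem}
In Example 1 we have $H_k\le|\xi_k|+\E|\xi_1|$. Suppose that
$\E|\xi_1|^p<\infty$ for some $p\ge2$, and that $c_l\equiv1$. At level $nx$,
the choice $y=nx/p$ gives $\PP(|S_n|\ge nx)=O(n^{1-p})$, as for independent
variables.
\end{rem}

\subsection{A McDiarmid type bound}

\begin{prop}\label{mcd}
Suppose that each $P(x)$ is carried by a set of diameter at most $M$. Then, for
$t\in\R$ and $x>0$,
\[
\E e^{tS_n}\le\exp\Big(\frac{t^2\Gamma^2M^2\|c\|_2^2}8\Big),\qquad
\PP(\pm S_n\ge x)\le\exp\Big(-\frac{2x^2}{\Gamma^2M^2\|c\|_2^2}\Big).
\]
\end{prop}

\begin{rem}
For $B=0$ we have $\Gamma=1/(1-\bar\rho)$, and this is the bound of
\cite[Theorem 3.1]{AD} and of the oscillation criterion in \cite{CGT}. For a
logistic autoregression with coefficients $Ci^{-\alpha}$, the two criteria of
\cite{CGT} require that $C$ be small or that $\alpha>2$. Proposition \ref{mcd}
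applies for every $C$ when $\alpha>3/2$.
\end{rem}

\section{Moment inequalities for $S_n$}\label{s:mom}

Here only unconditional moments of $H_k$ are needed.

\begin{prop}
Let $p\ge1$ and suppose that $\|H_k\|_p\le A$ for all $k\le n$. Then
\[
\|S_n\|_p\le
\begin{cases}
2^{1/p}\,\Gamma A\,\|c\|_p,&1\le p\le2,\\
\sqrt{p-1}\ \Gamma A\,\|c\|_2,&p\ge2 .
\end{cases}
\]
\end{prop}

\begin{proof}
Martingale differences satisfy $\|S_n\|_p^p\le2\sum_k\|d_k\|_p^p$ for
$1\le p\le2$ \cite{vBE}, and $\|S_n\|_p^2\le(p-1)\sum_k\|d_k\|_p^2$ for $p\ge2$
\cite[Theorem 2.1]{Rio}. Now use $\|d_k\|_p\le Ab_k$ and \eqref{young}.
\end{proof}

\begin{rem}
In Example 2, $\E H_k^2\le2\E X_k$, and $\sup_k\E X_k<\infty$ by (C). Hence
$\Var S_n\le C\|c\|_2^2$, although the conditional variances may be unbounded.
\end{rem}

\section{Applications}\label{s:app}

\subsection{Stable autoregressions and a Langevin algorithm with memory}

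For additive noise, even contraction at large distances can be relaxed. It
suffices that the linear part of the model be stable.

\begin{prop}\label{stable}
In $\R^m$, starting from a bounded past, let
\[
X_k=\sum_{i\ge1}\alpha_iX_{k-i}+r_k\big((X_{k-i})_{i\ge1};\zeta_k\big)+\xi_k ,
\]
where all the $\zeta_k$ and $\xi_k$ are independent and the $\xi_k$ are as in
Example 1. Assume that:
\begin{enumerate}
\item the $\alpha_i$ are real, $\alpha_i=o(i^{-3/2})$, and
$1-\sum_i\alpha_iz^i\ne0$ for complex $|z|\le1$;
\item $|r_k|\le r^*<\infty$, and
$|r_k(x;\zeta)-r_k(y;\zeta)|\le\sum_i\alpha_i'|x_i-y_i|$ with
$\alpha_i'=o(i^{-3/2})$.
\end{enumerate}
Then the conclusions of Proposition \ref{main} hold for some summable $\gamma$
not depending on $n$ or $f$. Hence so do the results of Sections \ref{s:dev}
and \ref{s:mom}, and here $H_k\le2r^*+|\xi_k|+\E|\xi_1|$.
\end{prop}

Consider the stochastic gradient Langevin algorithm with ridge penalty
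$\lambda$, momentum $\vartheta\in[0,1)$ and gradients averaged over past
iterates:
\[
\omega_k=(1-\eta\lambda)\omega_{k-1}+\vartheta(\omega_{k-1}-\omega_{k-2})
-\eta\sum_{i\ge1}\mu_i\nabla\psi(\omega_{k-i},\zeta_k)+\sqrt{\eta\delta}\,\xi_k .
\]
Here $\eta,\delta>0$, the $\xi_k$ are standard normal, and
$\mu_i=o(i^{-3/2})$. Suppose that $\nabla\psi(\cdot,\zeta)$ is bounded and
Lipschitz, uniformly in $\zeta$. The polynomial
$1-(1+\vartheta-\eta\lambda)z+\vartheta z^2$ has no zero in the closed unit
disc when $0<\eta\lambda<2(1+\vartheta)$. In that case Propositions
\ref{stable} and \ref{bern} give, for every $1$-Lipschitz $\varphi$,
\[
\PP\bigg(\Big|\frac1n\sum_{k=1}^n\big(\varphi(\omega_k)-\E\varphi(\omega_k)\big)\Big|\ge x\bigg)
\le2\exp\big(-Cn\min\{x,x^2\}\big),
\]
where $C>0$ does not depend on $n$, $x$ or $\varphi$. The penalized loss may
have many local minima. In comparison, \cite[Section 6.1]{DF} treats the
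algorithm without memory and assumes a strongly monotone gradient.

\subsection{Concluding remarks}

For overlapping, Hellinger-Lipschitz transitions, global contraction can be
traded for decay of the memory, and $i^{-3/2}$ is the exact order needed. Two
limitations remain. The constant $\Gamma$ is explicit, but we have not
optimized it. Also, the chain of Proposition \ref{sharp} has transition
probabilities that are not bounded below, so we do not claim that $3/2$ is
optimal within each class of Subsection \ref{s:ex}.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{prop}{0}

We first establish four lemmas, and then prove the propositions in order.

For a word $x$, let $P^\ell(x)$ be the law on $\X^\ell$ of the next $\ell$
values of the process. For $t>n$, put $c_t=0$ and $g_t(x)=f(x_1,\dots,x_n)$. By
(L) and backward induction, each $g_t$ is well defined and Lipschitz, with
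constants that may a priori depend on $n$. For the same reason $P^\ell(x)$ has
a finite first moment. Let $L_t$ be the best Lipschitz constant of $g_t$ in its
last variable, so that $L_t=0$ for $t>n$.

For $x,y\in\X^s$, write $\delta_i=d(x_{s+1-i},y_{s+1-i})$ for $i\le s$, and
$\delta_i=0$ for $i>s$. For $k\ge1$ set
\[
u_k(x,y)=\sum_{i\ge1}\beta_{k-1+i}\,\delta_i,\qquad
v_k(x,y)=\sum_{i\ge1}a_{k-1+i}\,\delta_i .
\]
These are $D_\beta(xz,yz)$ and $D_a(xz,yz)$ for any $z\in\X^{k-1}$. Appending a
common word of length $\ell$ to $x$ and $y$ shifts both sequences by $\ell$.

\begin{lem}\label{tele}
For $x,y\in\X^s$ and $\ell\ge1$,
\begin{multline}\label{tel1}
|g_s(x)-g_s(y)|\le\sum_{l\le s}c_l\,d(x_l,y_l)\\
+\sum_{m\ge0}\ \sup_{z\in\X^{m\ell}}
\Big|\int g_{s+(m+1)\ell}(yzz')\,\big(P^\ell(xz)-P^\ell(yz)\big)(dz')\Big| .
\end{multline}
In particular,
\begin{equation}\label{tel2}
|g_s(x)-g_s(y)|\le\sum_{l\le s}\Big(c_l+\sum_{j>s}a_{j-l}L_j\Big)d(x_l,y_l).
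\end{equation}
\end{lem}

\begin{proof}
For $z\in\X^{m\ell}$ and $t=s+m\ell$,
\begin{align*}
g_t(xz)-g_t(yz)={}&\int\big(g_{t+\ell}(xzz')-g_{t+\ell}(yzz')\big)P^\ell(xz)(dz')\\
&+\int g_{t+\ell}(yzz')\big(P^\ell(xz)-P^\ell(yz)\big)(dz').
\end{align*}
Take suprema over $z$ and iterate until $t\ge n$, where \eqref{lip} applies.
This gives \eqref{tel1}. For $\ell=1$, condition (L) bounds the $m$-th term by
$L_{s+m+1}v_{m+1}(x,y)$, which gives \eqref{tel2}.
\end{proof}

In the next three lemmas $B>0$, and
\[
\kappa=\frac1{1-\bar\rho},\qquad R=2\kappa B .
\]
Thus \eqref{decay} says that $\limsup_i i^{3/2}\beta_i<1/(50R)$.

\begin{lem}\label{hell}
With $u_k=u_k(x,y)$,
\[
\TV\big(P^\ell(x),P^\ell(y)\big)^2\le1-\prod_{k=1}^\ell\Phi(u_k)^2
\le2\sum_{k=1}^\ell u_k^2 .
\]
\end{lem}

\begin{proof}
By \eqref{aff}, $\Aff(P(xz),P(yz))\ge\Phi(u_k)$ for all $z\in\X^{k-1}$.
Integrating out the coordinates from the last to the first gives
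$\Aff(P^\ell(x),P^\ell(y))\ge\prod_k\Phi(u_k)$. The Cauchy--Schwarz inequality
gives $\TV^2\le1-\Aff^2$. Finally, $1-\Phi(u)^2\le2u^2$.
\end{proof}

\begin{lem}\label{coup}
There is a metric $\Delta$ on each $\X^s$ with the following properties.
\begin{enumerate}
\item $D\le\Delta\le\kappa D$, and $\Delta(yz,yz')=\Delta(z,z')$ for every
word $y$.
\item For $x,y\in\X^s$ and $\ell\ge1$, there is a coupling $(Z,Z')$ of
$P^\ell(x)$ and $P^\ell(y)$ such that
\[
\PP(Z\ne Z')=\TV\big(P^\ell(x),P^\ell(y)\big),\qquad
\E\Delta(xZ,yZ')\le\Delta(x,y)+R\ell/2 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
Take $\Delta=D_w$ with $w_i=\kappa(1-\sum_{j<i}\rho_j)\in[1,\kappa]$. Point 1
is clear. Since $w_1=\kappa$ and $w_{i+1}=w_i-\kappa\rho_i$, we have, for
$z,z'\in\X$,
\[
\Delta(xz,yz')=\Delta(x,y)+\kappa\big(d(z,z')-D_\rho(x,y)\big).
\]
By (C), an optimal coupling of $P(x)$ and $P(y)$ increases $\Delta$ by at most
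$\kappa B=R/2$ on average. Optimal couplings can be chosen measurably
\cite[Corollary 5.22]{V}. Iterating them gives a coupling of $\mu=P^\ell(x)$
and $\nu=P^\ell(y)$ that satisfies the bound on $\E\Delta$.

For $z,z'\in\X^\ell$, the difference $\Delta(xz,yz')-\Delta(z,z')$ does not
depend on $z,z'$. So every coupling of $\mu$ and $\nu$ that is optimal for the
metric $\Delta$ on $\X^\ell$ satisfies the same bound. By
Kantorovich--Rubinstein duality, the optimal cost depends only on $\mu-\nu$.
Hence we obtain an optimal coupling by leaving $\mu\wedge\nu$ on the diagonal
and transporting $(\mu-\nu)^+$ optimally to $(\mu-\nu)^-$. This coupling has
both properties.
\end{proof}

The next lemma bounds the effect of the past on an unbounded function of a
block, using no moment beyond the first.

\begin{lem}\label{block}
Let $\ell$ be a power of two. Let $\varphi:\X^\ell\to\R$ be measurable, with
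$|\varphi(z)-\varphi(z')|\le\Lambda\Delta(z,z')+A$ for all $z,z'$. Then, with
$u_k=u_k(x,y)$ and $v_k=v_k(x,y)$,
\[
\Big|\int\varphi\,d\big(P^\ell(x)-P^\ell(y)\big)\Big|
\le\Lambda\kappa\sum_{k=1}^\ell v_k
+\big(\Lambda R\ell+\sqrt2A\big)\Big(\sum_{k=1}^\ell u_k^2\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The function $\tilde\varphi(z)=\inf_{z'}\{\varphi(z')+\Lambda\Delta(z,z')\}$ is
$\Lambda$-Lipschitz for $\Delta$, and $0\le\varphi-\tilde\varphi\le A$. Lemma
\ref{hell} handles $\varphi-\tilde\varphi$. So, for each $\ell$, it suffices to
treat $(\Lambda,A)=(1,0)$. For $\ell=1$ this case follows from (L).

Assume the lemma for $\ell$, and let $\varphi$ be $1$-Lipschitz for $\Delta$ on
$\X^{2\ell}$. Put $U_1^2=\sum_{k\le\ell}u_k^2$ and
$U_2^2=\sum_{\ell<k\le2\ell}u_k^2$. For $z\in\X^\ell$ let
\[
\varphi_x(z)=\int\varphi(zz')P^\ell(xz)(dz'),\qquad
\varphi_y(z)=\int\varphi(zz')P^\ell(yz)(dz').
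\]
The induction hypothesis for the pair $(xz,yz)$ gives
\[
\sup_z|\varphi_x(z)-\varphi_y(z)|\le\kappa\sum_{\ell<k\le2\ell}v_k+R\ell\,U_2 .
\]
Lemma \ref{coup} for the pair $(yz,y\tilde z)$ gives
$|\varphi_y(z)-\varphi_y(\tilde z)|\le\Delta(z,\tilde z)+R\ell/2$. So the
induction hypothesis also yields
\[
\Big|\int\varphi_y\,d\big(P^\ell(x)-P^\ell(y)\big)\Big|
\le\kappa\sum_{k\le\ell}v_k+R\ell\,(1+2^{-1/2})U_1 .
\]
The quantity to be bounded is at most the sum of the last two bounds. Since
$(1+2^{-1/2})^2+1\le4$, we have
$(1+2^{-1/2})U_1+U_2\le2(U_1^2+U_2^2)^{1/2}$. This proves the lemma for
$2\ell$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
It is enough to prove that $L_k\le b_k$. Indeed, point 1 then follows from
\eqref{tel2}. Point 2 follows from
\[
d_k=\int\big(g_k(X_1,\dots,X_k)-g_k(X_1,\dots,X_{k-1},z)\big)
P(X_1,\dots,X_{k-1})(dz),
\]
and point 3 from $H_k\le G_k(\varepsilon_k)$.

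If $B=0$, then \eqref{tel2} holds with $\rho$ in place of $a$. Thus
$L_k\le c_k+\sum_i\rho_iL_{k+i}$, and backward induction gives the result with
the sequence of Remark \ref{comments}. From now on $B>0$.

In Steps 1 to 4 we take $c_1=\dots=c_n=1$. We find a constant $K$, independent
of $n$ and $f$, such that
\begin{equation}\label{K}
|g_s(x)-g_s(y)|\le K\,D(x,y)\qquad\text{for all $s$ and all }x,y\in\X^s .
\end{equation}

\emph{Step 1: choice of a scale.} Replacing $\beta_i$ by
$\sup_{j\ge i}\beta_j$ preserves (H). So we may assume that $\beta$ is
nonincreasing and that $\beta_i\le i^{-3/2}/(50R)$ for $i\ge i_0$. Put
\[
h_k=2R\sum_{i\ge k}\beta_i,\qquad
\theta_j=\Big(1-\prod_{2^j\le k<2^{j+1}}\Phi(h_k)^2\Big)^{1/2}\quad(j\ge0).
\]
Every $\theta_j$ is less than $1$, because $\Phi>0$. Since
$\sum_{i\ge k}i^{-3/2}\le3k^{-1/2}$, we have $h_k\le\frac3{25}k^{-1/2}$ for
$k\ge i_0$. Hence $\theta_j\le3\sqrt2/25<1/4$ when $2^j\ge i_0$. Define an
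increasing sequence by
\[
e_0=0,\qquad e_{j+1}=\frac{e_j+2^j}{1-\theta_j}.
\]
For large $j$ we have $2^{-j-1}e_{j+1}\le\frac23(2^{-j}e_j+1)$, so
$\limsup_j2^{-j}e_j\le2$. We can therefore fix $N=2^J\ge i_0$ such that
\begin{equation}\label{N}
e_{J+1}\le5N,\qquad4\kappa\sum_{i>N}a_i\le\frac1{25}.
\end{equation}
Put $\tau_j=e_{J+1}-e_j$. Then $0=\tau_{J+1}\le\tau_j\le\tau_0\le5N$ and
\begin{equation}\label{tau}
\tau_j=2^j+\theta_j\tau_0+(1-\theta_j)\tau_{j+1}\qquad(0\le j\le J).
\end{equation}

\emph{Step 2: a potential.} For $x,y\in\X^s$ let
\[
Q(x,y)=\max_{0\le m\le s}(\delta_1+\dots+\delta_m-Rm),\qquad
\Psi=2\Delta-D+Q .
\]
Since $0\le Q\le D\le\Delta$, we have $D\le\Psi\le2\Delta$. For $z,z'\in\X$,
$Q$ satisfies Lindley's recursion
\[
Q(xz,yz')=\big(Q(x,y)+d(z,z')-R\big)^+ .
\]
So $Q-D$ never increases when points are appended, and it decreases by $R$ in
one step if $Q>R$. For the coupling of Lemma \ref{coup} this gives
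\begin{align}
\E\Psi(xZ,yZ')&\le\Psi(x,y)+R\ell&&\text{in all cases},\label{pot1}\\
\E\Psi(xZ,yZ')&\le\Psi(x,y)&&\text{if $\ell=1$ and $Q(x,y)>R$}.\label{pot2}
\end{align}

Say that a pair has \emph{level $j$} if it can be written
$(x^\circ z,y^\circ z)$, where $Q(x^\circ,y^\circ)\le R$ and $z$ has length
$2^j-1$. A pair may have several levels, or none. The discrepancies of
$(x^\circ,y^\circ)$ satisfy $\delta_1+\dots+\delta_m\le2Rm$ for all $m\ge1$. As
$\beta$ is nonincreasing, summation by parts gives
$u_k(x^\circ,y^\circ)\le h_k$. Thus, by Lemma \ref{hell},
\begin{equation}\label{level}
\TV\big(P^{2^j}(x),P^{2^j}(y)\big)\le\theta_j
\qquad\text{if $(x,y)$ has level $j$.}
\end{equation}

\emph{Step 3: the induction.} We claim that, for all $s$ and all $x,y\in\X^s$,
\begin{align}
|g_s(x)-g_s(y)|&\le2\Psi(x,y)+2R\tau_0,\label{I1}\\
|g_s(x)-g_s(y)|&\le2\Psi(x,y)+2R\tau_j
\quad\text{if $(x,y)$ has level $j\le J+1$}.\label{I2}
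\end{align}
For $s\ge n$, both hold because the left side is at most $D\le\Psi$. Let $s<n$,
and assume both at all times $t>s$. There are three cases to check.

(a) Let $(x,y)$ have level $j\le J$. Use the coupling of Lemma \ref{coup} with
$\ell=2^j$. On $\{Z=Z'\}$ the pair $(xZ,yZ')$ has level $j+1$, and we apply
\eqref{I2}. On the complement we apply \eqref{I1}. By \eqref{pot1},
\eqref{level} and \eqref{tau},
\begin{align*}
|g_s(x)-g_s(y)|&\le\E|g_{s+\ell}(xZ)-g_{s+\ell}(yZ')|\\
&\le2\Psi(x,y)+2R\big(2^j+\tau_{j+1}+\theta_j(\tau_0-\tau_{j+1})\big)\\
&=2\Psi(x,y)+2R\tau_j .
\end{align*}
Pairs with $Q\le R$ have level $0$, so this also proves \eqref{I1} for them.

(b) If $Q(x,y)>R$, use the coupling with $\ell=1$. Then \eqref{I1} at time
$s+1$ and \eqref{pot2} give \eqref{I1} at time $s$.

(c) It remains to prove \eqref{I2} for $j=J+1$. By \eqref{I1}, for every $t>s$,
\[
|g_t(x')-g_t(y')|\le4\Delta(x',y')+10RN\qquad(x',y'\in\X^t).
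\]
Hence Lemma \ref{block} applies to each term of \eqref{tel1}, with $\Lambda=4$
and $A=10RN$. For every pair $x,y\in\X^s$ and every power of two $\ell\le N$,
we obtain
\begin{multline}\label{far}
|g_s(x)-g_s(y)|\le D(x,y)+4\kappa\sum_{k\ge1}v_k\\
+(4+10\sqrt2)RN\sum_{m\ge0}\Big(\sum_{m\ell<k\le(m+1)\ell}u_k^2\Big)^{1/2}.
\end{multline}
Now let $(x,y)$ have level $J+1$, and take $\ell=N$. Then $\delta_i=0$ for
$i\le N$. So $\sum_kv_k\le D(x,y)\sum_{i>N}a_i$, and
\[
u_k\le\beta_{(m+1)N}\,D(x,y)\le\frac{D(x,y)}{50R\,((m+1)N)^{3/2}}
\qquad\text{for }k>mN .
\]
The powers of $N$ cancel in \eqref{far}. Using \eqref{N} and
$(4+10\sqrt2)\sum_{m\ge1}m^{-3/2}<48$, we get
\[
|g_s(x)-g_s(y)|\le\Big(1+\frac1{25}+\frac{48}{50}\Big)D(x,y)
=2D(x,y)\le2\Psi(x,y).
\]
Since $\tau_{J+1}=0$, this is \eqref{I2}, and the induction is complete.

\emph{Step 4: removing the additive constant.} We now know \eqref{I1} at all
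times, so \eqref{far} holds for all $s$. Taking $\ell=1$ gives \eqref{K} with
\[
K=1+4\kappa\sum_{i\ge1}a_i+19RN\sum_{i\ge1}\beta_i .
\]

\emph{Step 5: general weights.} By dominated convergence, we can fix an integer
$T\ge2$ such that the numbers $\eta_i=Ka_i\min\{1,i/T\}$ satisfy
$\sum_i\eta_i\le1/4$.

Let $x,y\in\X^k$ differ only in the last coordinate. The bound \eqref{K} holds
for every function on $\X^{k+T-1}$ that is $1$-Lipschitz for $D$. By duality,
there is a coupling $(Z,Z')$ of $P^{T-1}(x)$ and $P^{T-1}(y)$ with
$\E D(xZ,yZ')\le Kd(x_k,y_k)$. Let $m_l$ be the mean distance between the
$l$-th coordinates of $xZ$ and $yZ'$. Then
\[
\sum_{l=k}^{k+T-1}m_l\le Kd(x_k,y_k).
\]

Now let $f$ satisfy \eqref{lip} with arbitrary $c$. For $k\le t<k+T$, the
difference $g_k(x)-g_k(y)$ is the mean difference of $g_t$ evaluated at the
first $t$ coordinates of $xZ$ and of $yZ'$. By \eqref{tel2},
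\[
|g_k(x)-g_k(y)|\le\sum_{l=k}^tm_l\Big(c_l+\sum_{i>t-l}a_iL_{l+i}\Big).
\]
Average over the $T$ values of $t$. Given $l$ and $i$, at most $\min\{i,T\}$ of
them satisfy $l\le t<l+i$. Therefore
\[
L_k\le\max_{k\le l<k+T}\Big(Kc_l+\sum_{i\ge1}\eta_iL_{l+i}\Big).
\]
It follows that $\bar L_k=\max_{k\le l<k+T}L_l$ satisfies
\[
\bar L_k\le K\sum_{j=0}^{2T-1}c_{k+j}
+\sum_{i\ge1}\eta_i\big(\bar L_{k+i}+\bar L_{k+T+i}\big),
\]
and $\bar L_k=0$ for $k>n$. Backward induction gives
$L_k\le\bar L_k\le\sum_j\gamma_jc_{k+j}$, where
\begin{equation}\label{gamma}
\sum_{j\ge0}\gamma_jz^j
=\frac{K(1+z+\dots+z^{2T-1})}{1-(1+z^T)\sum_{i\ge1}\eta_iz^i}.
\end{equation}
These coefficients are nonnegative, and $\Gamma\le4KT$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
Put $p=15/16$. The map $u\mapsto\min\{p,u^2\}$ is $2$-Lipschitz, which gives
(L), and (C) is trivial. For $u\ge0$ write $\min\{p,u^2\}=\sin^2\phi(u)$, where
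$\phi(u)=\arcsin\min\{\sqrt p,u\}$ is $4$-Lipschitz. The affinity of the
Bernoulli laws corresponding to $u$ and $u'$ is
\[
\cos\big(\phi(u)-\phi(u')\big)\ge\max\{1-8(u-u')^2,\ 1/4\}.
\]
Since $8\cdot11^2\le32^2$, \eqref{aff} holds.

The event that $X_k=0$ for all $k\ge1$ has probability
\[
\pi_*=\prod_{k\ge1}\big(1-\min\{p,121k^{-3}\}\big)>0 .
\]
Next consider the walk $Y_k=\sum_{l=0}^k(2X_l-1)$, with $Y_{-1}=0$ and $Y_0=1$.
It leaves every bounded interval almost surely, because each step is downward
with conditional probability at least $1-p$. Let $\pi_M$ be the probability
that $(Y_k)_{k\ge0}$ hits $M$ before $0$. We show by induction that
$\pi_M\ge1/2$ for all $M\ge1$. Clearly $\pi_1=1$.

Assume that $\pi_1,\dots,\pi_M\ge1/2$, and fix $1\le m\le M$. We condition on
the history up to the first hitting time $\nu_0$ of $m$, supposed finite. For
$q\ge1$, let $\nu_q$ be the first time after $\nu_0$ at which $Y=m-q$. Let
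$E_q$ be the event that $\nu_q$ is finite and precedes the first visit to
$m+1$. Since $X_{\nu_0}=1$, the next symbol is $1$ with probability $p$. So
$E_1$ has conditional probability $1/16$.

Let $1\le q\le m/2$, and suppose that $E_q$ occurs. Then $Y\le m$ up to time
$\nu_q$. Also $\nu_q\ge m-1+q$, so $\nu_q-3q\ge-1$. Thus
$Y_{\nu_q}-Y_{\nu_q-3q}\ge-q$, which means that at least $q$ of the last $3q$
symbols equal $1$. Consequently
\[
\PP(X_{\nu_q+1}=1\,|\,\F_{\nu_q})
\ge\min\Big\{p,\frac{121q^2}{(3q)^3}\Big\}\ge\frac4{q+4}.
\]
Suppose that $X_{\nu_q+1}=1$. Start a copy of the original process at time
$\nu_q+1$, driven by the subsequent innovations. It is independent of the past,
and by monotonicity of the recursion it stays below $X$. With probability
$\pi_{q+1}\ge1/2$, its walk hits $q+1$ before $0$; here we used $q+1\le m$. In
that case $Y$ hits $m+1$ before returning to $m-q$, so $E_{q+1}$ fails. Hence,
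on $E_q$,
\[
\PP(E_{q+1}\,|\,\F_{\nu_q})\le1-\frac2{q+4}=\frac{q+2}{q+4}.
\]

If $Y$ goes from $m$ to $0$ without visiting $m+1$, then
$E_{\lfloor m/2\rfloor+1}$ occurs. Summing over $m$ gives
\[
1-\pi_{M+1}\le\frac1{16}\sum_{m=1}^M\prod_{q=1}^{\lfloor m/2\rfloor}\frac{q+2}{q+4}
\le\frac2{16}\sum_{j\ge0}\frac{12}{(j+3)(j+4)}=\frac12 ,
\]
which completes the induction.

Letting $M\to\infty$, we see that with probability at least $1/2$ the walk
never hits $0$. On this event $X_1+\dots+X_n\ge n/2$ for all $n$. With
probability $\pi_*$ the same sum is $0$. Its variance is therefore at least
$\pi_*n^2/8$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{bern}, \ref{fuk} and \ref{mcd}]
These are the usual martingale arguments, combined with Proposition \ref{main}
and \eqref{young}. Replacing $f$ by $-f$, it suffices to treat upper tails.

For Proposition \ref{bern}, expanding the exponential gives
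\[
\E[e^{td_k}\,|\,\F_{k-1}]\le1+\frac{\sigma^2}2\sum_{l\ge2}|t|^lb_k^lM^{l-2}
\le\exp\Big(\frac{t^2\sigma^2b_k^2}{2(1-|t|M')}\Big).
\]
Condition successively, and then apply Markov's inequality with $t=x/(V+M'x)$.

For Proposition \ref{fuk}, the variable $d_k'=d_k\mathbf 1_{\{d_k\le y\}}$ is
at most $y$. Its conditional mean is nonpositive, and its conditional second
moment is at most $\sigma^2b_k^2$. Since $(e^u-1-u)/u^2$ is increasing,
\[
\E\exp\Big(t\sum_kd_k'\Big)\le\exp\Big(\frac V{y^2}(e^{ty}-1-ty)\Big)
\qquad(t>0).
\]
Take $t=y^{-1}\ln(1+xy/V)$, and note that $d_k'=d_k$ unless $b_kH_k>y$.

For Proposition \ref{mcd}, given $\F_{k-1}$, the variable $d_k$ lies in an
interval of length $Mb_k$. Hoeffding's lemma gives
$\E[e^{td_k}\,|\,\F_{k-1}]\le e^{t^2M^2b_k^2/8}$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{stable}]
Condition (L) holds with $a_i=|\alpha_i|+\alpha_i'$. Conditionally on
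$\zeta_k$, the computation of Example 1 gives \eqref{aff} with
$\beta_i=Ia_i=o(i^{-3/2})$. The affinity is jointly concave, so \eqref{aff}
survives averaging over $\zeta_k$.

For $B>0$, the proof of Proposition \ref{main} used (C) only through the
conclusion of Lemma \ref{coup}. It used \eqref{decay} only in the form
$\limsup_ii^{3/2}\beta_i<1/(50R)$. So it suffices to establish the conclusion
of Lemma \ref{coup} for some $\kappa$ and $R$.

By Wiener's lemma, $(1-\sum_i\alpha_iz^i)^{-1}=\sum_{j\ge0}\chi_jz^j$ with
$\|\chi\|_1<\infty$. For $x,y\in\X^s$, set $w_l=x_l-y_l$ for $1\le l\le s$, and
$w_l=\sum_{i<l}\alpha_iw_{l-i}$ for $l>s$. Define
$\Delta(x,y)=\sum_{l\ge1}|w_l|$. This is a norm of $x-y$, and a common prefix
does not change it. The sequence $(w_l)_{l>s}$ is the convolution of $\chi$
with $(\sum_{j\le s}\alpha_{l-j}w_j)_{l>s}$. Hence $D\le\Delta\le\kappa D$ with
$\kappa=1+\|\alpha\|_1\|\chi\|_1$.

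Append points to $x$ and $y$ that differ from their linear predictions by $e$
and $e'$ respectively. This adds to $w$ a shifted copy of $(e-e')\chi$, so
$\Delta$ increases by at most $\|\chi\|_1(|e|+|e'|)$. Under either marginal
law, each such residual has mean norm at most $r^*+\E|\xi_1|$. Thus
\emph{every} coupling of $P^\ell(x)$ and $P^\ell(y)$, and in particular a
maximal one, satisfies the bound of Lemma \ref{coup} with
$R=4\|\chi\|_1(r^*+\E|\xi_1|)$. The bound on $H_k$ follows from the triangle
inequality.
\end{proof}

\end{document}
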